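# A Short Proof of the Lower Bound Against a DP-MWU Learner in Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Su [2026] proved that an optimizer who alternates between two strategies earns $\Omega(\eta T)$ above the game value against tree-based differentially private Multiplicative Weights Update. We give a shorter proof of that theorem. It compares two consecutive strategies of the learner directly, then averages the reciprocals of two probabilities over the noise. It needs no concentration inequality, no interpolation path and no Lipschitz estimate for softmax. The resulting bound holds for a wider range of step sizes, has no failure-probability factor, and has the best possible leading constant for alternating play.

## 1 Introduction

An online learner can protect her data by acting on noisy cumulative payoffs. Agarwal and Singh [2017] showed that noise from a tree-based mechanism adds only a small term to her regret. Su [2026] asked whether the noise also protects her from a strategic opponent in a zero-sum game, and showed that for Multiplicative Weights Update (MWU) it does not. The main result there, Theorem 4, gives an alternating optimizer an expected reward of at least

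$$T\,\mathrm{Val}(A)+\frac{\eta T}{8m}(1-\rho)\Delta_{ij}^2 .$$

Here $m$ is the number of learner actions, $\Delta_{ij}$ is a payoff gap between two best responses, and the step size $\eta$ must be small relative to a radius that contains the noise with probability $1-\rho$.

That proof first derives a Bernstein-type tail bound for the noise. It then differentiates softmax along a path, which expresses the gain from two rounds as an integral of variances. Finally, it restricts to the event that the noise is small and uses a Lipschitz estimate to keep two probabilities large along the whole path.

We remove these three steps. The gain from two rounds is already a sum of nonnegative terms, one per learner action. Keeping two terms gives a lower bound in terms of *reciprocal* probabilities. The reciprocal of a softmax probability is a sum of exponentials, so its expectation under Laplace noise is explicit. The whole argument is Lemma 1 and Theorem 2, and Corollary 3 checks that it implies the original statement.

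### 1.1 Preliminaries

**Repeated Zero-Sum Matrix Games** Fix $A\in\mathbb R^{n\times m}$, and write $\Delta_d$ for the probability simplex in $\mathbb R^d$. In round $t=1,\dots,T$, the optimizer plays $x_t\in\Delta_n$, and the learner plays $y_t\in\Delta_m$ and pays him $x_t^\top Ay_t$. Let $\mathrm{Val}(A)=\max_x\min_y x^\top Ay$. A strategy $x^\star$ attaining this maximum is called max-min, and its set of best responses is $\mathrm{br}(x^\star)=\arg\min_{k\in[m]}(A^\top x^\star)_k$.

**The Learner** Write $\mathrm{softmax}(a)_k=e^{a_k}/\sum_\ell e^{a_\ell}$. Tree-based DP-MWU with step size $\eta>0$ plays

$$y_t=\mathrm{softmax}\big(\eta(L_t+Z_t)\big),\qquad L_t=-\sum_{\tau<t}A^\top x_\tau .$$

As in Su [2026], the tree is padded so that all the $Z_t$ have the same law $\mathcal D'$. Under this law the coordinates are independent, and each is a sum of $N=\lceil\log T\rceil$ independent $\mathrm{Lap}(\lambda)$ variables. The dependence between rounds is arbitrary. The only fact we need about $\xi\sim\mathrm{Lap}(\lambda)$ is

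$$\mathbb E\,e^{\pm\eta\xi}=\int_{\mathbb R}e^{\pm\eta z}\,\frac{e^{-|z|/\lambda}}{2\lambda}\,dz=\frac1{1-\eta^2\lambda^2},\qquad \eta\lambda<1. \tag{1}$$

**The Optimizer** The optimizer fixes his sequence in advance and collects

$$\mathrm{Reward}_T^{\mathrm{optimizer}}=\mathbb E\left[\sum_{t=1}^T x_t^\top Ay_t\right].$$

## 2 Related Work

The alternating strategy and its analysis in pairs of rounds are due to Assos et al. [2024, Proposition 11], who obtain a surplus of $\Omega(\eta T)$ against noiseless MWU. Su and Vlatakis-Gkaragkounis [2026a] extend this to Follow-the-Regularized-Leader (FTRL) with separable regularizers, using an interpolation path and a variance identity. Our inequality (2) is their two-round decomposition, taken in expectation.

In the private setting, Agarwal and Singh [2017] observe that identically distributed perturbations can be replaced by a single sample without changing expected payoffs. Su [2026] combines this with the interpolation argument and a tail bound. We use the same single-sample observation.

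More recently, Su and Vlatakis-Gkaragkounis [2026b, Section 4.3] treat general noise, separable regularizers and decaying step sizes, a broader setting than ours. Their alternating bound again integrates a variance along a path, under responsiveness and stability hypotheses that are verified separately. They also bound the learner's probabilities pathwise in terms of the span of the noise, in the same spirit as our inequality (3).

Lemma 1 uses classical ingredients. The sum $\sum_k(p_k-q_k)\log(p_k/q_k)$ is the divergence of Jeffreys [1946]. Reading such a sum as a weighted sum of squared log-ratios is standard for entropy dissipation; see, for example, Karatzas et al. [2020, Proposition 7.4]. Keeping only coordinates $i$ and $j$ parallels the two-point variance bound in Su [2026]. Our contribution is to apply this at the two endpoints alone, and to replace tail estimates by the expectation of the reciprocal probabilities.

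## 3 Results

### 3.1 Lower Bound

The hypothesis on the game is that of Su [2026].

**Assumption 1.** *There are a max-min strategy $x^\star$, strategies $x',x''\in\Delta_n$ with $x'+x''=2x^\star$, and actions $i,j\in\mathrm{br}(x^\star)$ such that*

$$\Delta_{ij}:=\big|(A^\top x')_i-(A^\top x')_j\big|>0 .$$

Write $u=A^\top x^\star$ and $v=A^\top x'$. The *alternating optimizer* plays $x'$ in odd rounds and $x''$ in even rounds.

**Lemma 1.** *For any $a\in\mathbb R^m$, let $p=\mathrm{softmax}(a)$, $q=\mathrm{softmax}(a-\eta v)$ and $w_k=\min\{p_k,q_k\}$. Then*

$$\langle v,p-q\rangle\ \ge\ \frac{\eta\,\Delta_{ij}^2}{1/w_i+1/w_j}.$$

*Proof.* Put $d_k=\log p_k-\log q_k$. Then $d_k=\eta v_k+c$ with $c$ independent of $k$. By the mean value theorem, $p_k-q_k$ equals $d_k$ times a number between $p_k$ and $q_k$, so $(p_k-q_k)d_k\ge w_kd_k^2\ge0$. Since $\sum_k(p_k-q_k)=0$,

$$\eta\langle v,p-q\rangle=\sum_k(p_k-q_k)d_k\ \ge\ w_id_i^2+w_jd_j^2\ \ge\ \frac{(d_i-d_j)^2}{1/w_i+1/w_j}.$$

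The last step is Cauchy–Schwarz, and $|d_i-d_j|=\eta\Delta_{ij}$. □

**Theorem 2.** *Let $T$ be even, let Assumption 1 hold, and let $\eta\lambda<1$. Against tree-based DP-MWU, the alternating optimizer obtains*

$$\mathrm{Reward}_T^{\mathrm{optimizer}}\ \ge\ T\,\mathrm{Val}(A)+\kappa\,\frac{\eta T}{4m}\Delta_{ij}^2,\qquad \kappa:=e^{-2\eta\|v\|_\infty}(1-\eta^2\lambda^2)^{2N}.$$

*Proof.* Fix $s\in\{0,\dots,T/2-1\}$ and draw $Z\sim\mathcal D'$. The strategies $y_{2s+1}$ and $y_{2s+2}$ have, respectively, the laws of

$$p=\mathrm{softmax}\big(\eta(Z-2su)\big)\quad\text{and}\quad q=\mathrm{softmax}\big(\eta(Z-2su-v)\big).$$

Since $A^\top x''=2u-v$ and $\langle u,q\rangle\ge\mathrm{Val}(A)$, the expected reward of these two rounds is

$$\mathbb E\langle v,p\rangle+\mathbb E\langle 2u-v,q\rangle\ \ge\ 2\,\mathrm{Val}(A)+\mathbb E\langle v,p-q\rangle. \tag{2}$$

For $k\in\{i,j\}$ we have $u_k\le u_\ell$ for all $\ell$. The definition of softmax therefore gives

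$$\frac1{w_k}=\max\Big\{\frac1{p_k},\frac1{q_k}\Big\}\ \le\ e^{2\eta\|v\|_\infty}\sum_{\ell=1}^m e^{\eta(Z_\ell-Z_k)}. \tag{3}$$

By (1), each summand has mean at most $(1-\eta^2\lambda^2)^{-2N}$, so $\mathbb E[1/w_k]\le m/\kappa$. Lemma 1 and Jensen's inequality now yield

$$\mathbb E\langle v,p-q\rangle\ \ge\ \frac{\eta\,\Delta_{ij}^2}{\mathbb E[1/w_i+1/w_j]}\ \ge\ \frac{\kappa\,\eta\,\Delta_{ij}^2}{2m}.$$

Substitute this into (2) and sum over the $T/2$ pairs. □

Theorem 4 of Su [2026] follows, without its factor $1-\rho$.

**Corollary 3.** *Let $T$ be even and let Assumption 1 hold. If $\eta\,(\lambda\sqrt N+\|v\|_\infty)\le 1/4$, then the alternating optimizer obtains*

$$\mathrm{Reward}_T^{\mathrm{optimizer}}\ \ge\ T\,\mathrm{Val}(A)+\frac{\eta T}{8m}\Delta_{ij}^2 .$$

*In particular, this holds if, for some $\rho\in(0,1)$ and $C\ge1$,*

$$\eta\le\frac1{2m\,(R_\rho+\|A^\top x'\|_\infty)},\qquad R_\rho=C\lambda\max\left\{\sqrt{N\log\frac{2m}\rho},\ \log\frac{2m}\rho\right\}. \tag{4}$$

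*Proof.* We have $\eta\lambda\le\eta\lambda\sqrt N\le1/4$, so Theorem 2 applies. By $e^{-z}\ge1-z$ and Bernoulli's inequality,

$$\kappa\ \ge\ 1-2\eta\|v\|_\infty-2N\eta^2\lambda^2\ \ge\ 1-2\eta\big(\|v\|_\infty+\lambda\sqrt N\big)\ \ge\ \frac12 .$$

Condition (4) implies the first hypothesis because $m\ge2$, and hence also $R_\rho\ge\lambda\sqrt N$. □

**Remark 1.** *The restriction $C\ge1$ loses nothing. In Su [2026], $C$ is an unspecified universal constant, large enough that $\mathbb P(\|Z\|_\infty>R_\rho)\le\rho$ in all cases. No $C<1$ has this property: for $N=1$ we have $\mathbb P(|Z_1|>R_\rho)=(\rho/2m)^C$, which then exceeds $\rho$ for small $\rho$.*

**Remark 2.** *The proof also covers a common noise law about which one knows only that $\|Z\|_\infty\le R$ with probability at least $1-\rho$. If $\eta\le1/(2m(R+\|v\|_\infty))$, then on that event (3) gives $1/w_k\le me^{1/m}\le2m$. By Lemma 1, $\langle v,p-q\rangle$ is at least $\eta\Delta_{ij}^2/(4m)$ there and is nonnegative elsewhere. The total surplus is thus at least $(1-\rho)\eta T\Delta_{ij}^2/(8m)$.*

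### 3.2 Upper Bound

The proof of the main theorem is complete. The next bound serves only to show that the constant in Theorem 2 is sharp.

**Proposition 4.** *Let $T$ be even, and let Assumption 1 hold with $\mathrm{br}(x^\star)=[m]$. Then the alternating optimizer obtains*

$$\mathrm{Reward}_T^{\mathrm{optimizer}}\ \le\ T\,\mathrm{Val}(A)+e^{2\eta\|v\|_\infty}\frac{\eta T}{2m}\|v\|_2^2 .$$

*Proof.* Keep the notation above. Every coordinate of $u$ equals $\mathrm{Val}(A)$, so (2) is an equality and $p=\mathrm{softmax}(\eta Z)$. By symmetry, $\mathbb Ep_k=1/m$.

Put $G=\langle v,p-q\rangle>0$ and $W_k=\max\{p_k,q_k\}\le e^{2\eta\|v\|_\infty}p_k$. The mean value theorem gives $(p_k-q_k)^2/W_k\le(p_k-q_k)d_k$. By Cauchy–Schwarz,

$$G^2\le\Big(\sum_kW_kv_k^2\Big)\Big(\sum_k\frac{(p_k-q_k)^2}{W_k}\Big)\le\eta G\sum_kW_kv_k^2 .$$

Divide by $G$, take expectations, and sum over the pairs. □

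## 4 Examples

The first example is Rock–Paper–Scissors, which Su [2026] studies numerically. Take

$$A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad x'=\Big(\frac23,\frac16,\frac16\Big),\qquad x''=\Big(0,\frac12,\frac12\Big).$$

Then $\mathrm{Val}(A)=0$, $u=0$, $v=(0,-\frac12,\frac12)$ and $\Delta_{23}=1$. For $\eta\lambda<1$, Theorem 2 and Proposition 4 give

$$e^{-\eta}(1-\eta^2\lambda^2)^{2N}\,\frac{\eta T}{12}\ \le\ \mathrm{Reward}_T^{\mathrm{optimizer}}\ \le\ e^{\eta}\,\frac{\eta T}{12}.$$

With $\eta=T^{-1/2}$ and $\lambda=O(\log T/\epsilon)$ for a fixed privacy level $\epsilon$, the reward is $(1+o(1))\sqrt T/12$. The privacy noise leaves the leading term unchanged.

The second example works for every $m\ge2$. Let $A$ have the two rows $\pm(1,-1,0,\dots,0)$, and let $x',x''$ be the two pure strategies. Then $\mathrm{Val}(A)=0$, $u=0$ and $\|v\|_2^2=\Delta_{12}^2/2$. Under the same scaling, both bounds equal $(1+o(1))\,\eta T\Delta_{12}^2/(4m)$. Hence the coefficient $1/(4m)$ in Theorem 2 cannot be increased for any $m$.

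## 5 Future Directions

Theorem 2 becomes weak when $\eta\lambda\sqrt N$ is large, and it says nothing when $\eta\lambda\ge1$. Both cases lie outside the range of the original theorem. It would be useful to have an equally short argument giving the right order of the surplus there.

A second question concerns other regularizers. For interior iterates of separable FTRL, the proof of Lemma 1 suggests replacing $1/w_k$ by the curvature of the regularizer. Bounding the expected curvature directly might shorten the general analysis of Su and Vlatakis-Gkaragkounis [2026b].
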